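# The Tracking Horizon for State Estimation from Noisy Signal Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the increments of a diffusing particle are measured with error variance $R=\varepsilon^2$, then summing them loses the particle after a time of order $1/R$. We determine how much longer the optimal filter can follow it in a periodic velocity field. In any dimension, and uniformly in $t\ge 1/R$, the minimal mean-square error is
$$(1+o(1))\,\varepsilon\operatorname{tr}J^{-1/2}+t\,e^{-(S+o(1))/\varepsilon}.$$
Here $J$ is a Fisher information matrix, and $S$ is the least action of a path from the origin to a nonzero period. The horizon $e^{S/\varepsilon}$ can be reached even if the velocity field is unknown. A linearised Kalman–Bucy filter attains the first term locally, but its exponent can be an arbitrarily small fraction of $S$.

## 1. Introduction

This paper concerns a particle that moves in a randomly perturbed velocity field and is seen only through noisy measurements of its displacements. Nüsken, Reich and Rozdeba [1] derived feedback particle and ensemble Kalman–Bucy filters for such data, and a robust version was analysed on finite time intervals in [2]. Since the position is never measured, the errors accumulate and reach order one at time $1/R$. This is exactly where the experiment with a periodic drift in [1, Section 6.4] stops. The displacements also carry information on the local velocity, and hence on the position within a period cell, but the velocity does not distinguish one cell from another. We ask for how long the particle can be followed.

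For directly observed signals with small noise, the typical filtering error is well understood [3,4], and the tails of the posterior have been studied in [5]. The closest relative of our question is the loss of lock in phase tracking. The first-order phase-locked loop was solved in [6], and large deviation bounds for optimal tracking were obtained in [7]. Minimum noise energy estimators were examined by asymptotic methods in [8,9]. In our setting the model noise is not small, it is correlated with the observation noise, and the position can be read only from the statistics of a fast process. To our knowledge, the long-time error of the optimal filter has not been determined for this observation model.

We prove matching upper and lower bounds for it. The lower bounds combine a family of shifts that leave the data unchanged with the arguments of Bobrovsky and Zakai [3] and Chernoff [10]. The upper bound uses a discretised maximum a posteriori estimator, as proposed for phase tracking in [11], and a decomposition into error events borrowed from sequence detection [12].

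We also treat an exactly solvable family of flows. It contains the classical phase tracking problem, and it shows when a Kalman gain is enough to reach the optimal horizon.

## 2. Mathematical problem formulation

We take the model of [1] with $G=H=I$ and $R=\varepsilon^2I$:
$$\mathrm dX_t=f(X_t)\,\mathrm dt+\mathrm dW_t,\qquad \mathrm dY_t=\mathrm dX_t+\varepsilon\,\mathrm dV_t,\qquad X_0=Y_0=x_0. \tag{1}$$
Here $W$ and $V$ are independent standard Brownian motions in $\mathbb R^d$, with joint filtration $(\mathcal F_t)$. A model error covariance $Q>0$ with $R=\varepsilon^2Q$ reduces to (1) by a linear change of variables.

**Assumption.** The drift $f:\mathbb R^d\to\mathbb R^d$ is smooth and depends only on the first $k$ coordinates, where $1\le k\le d$. The set of all its periods in $\mathbb R^k$ is a lattice $\Lambda$ of rank $k$.

The main case is $k=d$, and smaller $k$ admits shear flows. We regard $\mathbb R^k$ as a subspace of $\mathbb R^d$, with orthogonal projection $\Pi$. The quantity of interest is
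$$m_\varepsilon(t)=\mathbb E\,\big|\Pi X_t-\mathbb E[\Pi X_t\mid Y_{[0,t]}]\big|^2 .$$
Write $\|\theta\|_\Lambda=\operatorname{dist}(\theta,\Lambda)$, and let $r_\Lambda$ be the length of a shortest nonzero period. Constants $c,C>0$, and those implicit in $O(\cdot)$, never depend on $\varepsilon$, $t$ or $x_0$.

Functions on the torus $\mathbb T=\mathbb R^k/\Lambda$ are also viewed as functions on $\mathbb R^d$. The signal induces a nondegenerate diffusion on $\mathbb T$, with generator $\mathcal L=\frac12\Delta+f\cdot\nabla$. Its invariant law $\mu$ has a smooth positive density, and
$$|\mathbb E\phi(X_t)-\mu[\phi]|\le Ce^{-ct}\|\phi\|_\infty . \tag{2}$$
With $Df$ the $d\times k$ Jacobian, put
$$J=\mu[Df^{\mathrm T}Df].$$
This matrix is positive definite, since otherwise $f$ would have a line of periods.

For $\theta\in\mathbb R^k$ let $g_\theta=f(\cdot+\theta)-f$. For $\lambda\in[0,1]$, let $-B_\lambda(\theta)$ be the principal eigenvalue on $\mathbb T$ of
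$$\mathcal L+\lambda g_\theta\cdot\nabla-\tfrac12\lambda(1-\lambda)|g_\theta|^2 , \tag{3}$$
with eigenfunction $\exp\psi_{\lambda,\theta}$ of unit integral. The number $B_\lambda(\theta)$ measures how quickly a trajectory discriminates between $f$ and its translate. The following facts are proved in Appendix A.

**Lemma 1 (Discrimination rate).** *The functions $B$ and $\psi$ are smooth in all variables and $\Lambda$-periodic in $\theta$, and*
$$\mathcal L\psi_{\lambda,\theta}+\tfrac12|\nabla\psi_{\lambda,\theta}+\lambda g_\theta|^2-\tfrac\lambda2|g_\theta|^2=-B_\lambda(\theta). \tag{4}$$
*Moreover, $B_\lambda(\theta)$ is concave in $\lambda$, satisfies $B_\lambda(\theta)=B_{1-\lambda}(-\theta)$, and obeys*
$$c\lambda(1-\lambda)\|\theta\|_\Lambda^2\le B_\lambda(\theta)\le C\lambda(1-\lambda)\|\theta\|_\Lambda^2 . \tag{5}$$

For a Lipschitz path $\gamma:[0,L]\to\mathbb R^k$, define the action
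$$\mathcal I(\gamma)=\max_{0\le\lambda\le1}\mathcal I_\lambda(\gamma),\qquad \mathcal I_\lambda(\gamma)=\int_0^L\Big(\tfrac12\lambda(1-\lambda)|\dot\gamma_s|^2+B_\lambda(\gamma_s)\Big)\mathrm ds,$$
and set
$$S=\inf\{\mathcal I(\gamma):\ L>0,\ \gamma_0=0,\ \gamma_L\in\Lambda\setminus\{0\}\}. \tag{6}$$

Suppose the endpoints of a path are at least $r$ apart, where $r\le r_\Lambda/5$. The path then has length at least $r/2$ outside the $r/4$-neighbourhood of $\Lambda$, so
$$\mathcal I(\gamma)\ge\mathcal I_{1/2}(\gamma)\ge\int_0^L\sqrt{B_{1/2}(\gamma_s)/2}\;|\dot\gamma_s|\,\mathrm ds\ge cr^2 . \tag{7}$$
In particular, $0<S<\infty$.

**Theorem 1 (Optimal error).** *For every $\eta\in(0,\min(1,S))$ there is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, all $x_0$ and all $t\ge\varepsilon^{-2}$,*
$$(1-\eta)\,\varepsilon\operatorname{tr}J^{-1/2}+t\,e^{-(S+\eta)/\varepsilon}\ \le\ m_\varepsilon(t)\ \le\ (1+\eta)\,\varepsilon\operatorname{tr}J^{-1/2}+t\,e^{-(S-\eta)/\varepsilon}.$$

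**Theorem 2 (Tracking horizon).**

*(a) There is an estimator $\widehat X_t$, constructed from $Y_{[0,t]}$, $\varepsilon$ and $\Lambda$ alone, such that for every $f$ satisfying the Assumption with lattice $\Lambda$, and all $\eta,r>0$,*
$$\lim_{\varepsilon\to0}\ \sup_{t\le e^{(S-\eta)/\varepsilon}}\mathbb P\big(|\widehat X_t-\Pi X_t|>r\big)=0 .$$

*(b) For every estimator, even one that uses $f$, and all $\eta,r>0$,*
$$\lim_{\varepsilon\to0}\ \sup_{t\ge e^{(S+\eta)/\varepsilon}}\mathbb P\big(|\widehat X_t-\Pi X_t|\le r\big)=0 .$$

Section 3 proves the lower bounds. Section 4 completes the proof of Theorem 1, and Section 5 removes the knowledge of the drift. In Section 6 we evaluate $S$. For instance, a scalar drift of minimal period $p$ has $S=\int_0^p\sqrt{B_{1/2}(\theta)/2}\,\mathrm d\theta$.

## 3. Lower bounds from shifted trajectories

A displacement of the signal can be hidden by the opposite displacement of the measurement error. Let $\Gamma:[0,T]\to\mathbb R^k$ be deterministic and Lipschitz, with $\Gamma_0=0$. Put $u_t=g_{\Gamma_t}(X_t)-\dot\Gamma_t$ and $v_t=\dot\Gamma_t/\varepsilon$, and let
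$$Z^\Gamma=\exp\Big(\int_0^Tu\cdot\mathrm dW+\int_0^Tv\cdot\mathrm dV-\tfrac12\int_0^T(|u|^2+|v|^2)\,\mathrm dt\Big).$$
By Girsanov's theorem, the law of $(X+\Gamma,V-\Gamma/\varepsilon)$ under $Z^\Gamma\mathbb P$ is the law of $(X,V)$ under $\mathbb P$. Both pairs produce the same $Y$. Hence, for integrable path functionals $\Psi$,
$$\mathbb E\big[Z^\Gamma\,\Psi(X+\Gamma,Y)\big]=\mathbb E\,\Psi(X,Y). \tag{8}$$

### 3.1. Small shifts

**Lemma 2 (Error within a cell).** *For small $\varepsilon$ and all $t\ge\varepsilon^{-2}$, we have $m_\varepsilon(t)\ge\varepsilon\operatorname{tr}J^{-1/2}-C\varepsilon^2$.*

*Proof.* Let $e=\Pi X_t-\mathbb E[\Pi X_t\mid Y_{[0,t]}]$. Applying (8) with $T=t$ and shift $h\Gamma$ gives $h\Gamma_t=-\mathbb E[(Z^{h\Gamma}-1)e]$. Use the Cauchy–Schwarz inequality and the Itô isometry, and let $h\to0$. For every $a\in\mathbb R^k$ this yields
$$(a\cdot\Gamma_t)^2\le\mathbb E(a\cdot e)^2\ \,\mathbb E\int_0^t\Big(|Df(X_s)\Gamma_s-\dot\Gamma_s|^2+\varepsilon^{-2}|\dot\Gamma_s|^2\Big)\mathrm ds .$$
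Choose a unit vector $a$ with $Ja=\nu^2a$, $\nu>0$, and take $\Gamma_s=a\sinh(\varepsilon\nu s)/\sinh(\varepsilon\nu t)$. By (2), the last expectation equals
$$\frac{\nu}{\varepsilon}\coth(\varepsilon\nu t)+O(1)=\frac\nu\varepsilon+O(1).$$
Summing over an orthonormal eigenbasis of $J$ proves the claim. ∎

### 3.2. Shifts by a period

**Lemma 3 (Loss of the cell).** *Let $\eta,r>0$. For small $\varepsilon$ and all $t\ge\varepsilon^{-2}$, we have $m_\varepsilon(t)\ge te^{-(S+\eta)/\varepsilon}$. Furthermore, every estimator satisfies*
$$\mathbb P(|\widehat X_t-\Pi X_t|\le r)\le C_r\big(te^{-(S+\eta)/\varepsilon}\big)^{-1/2}.$$

*Proof.* Choose a path $\gamma$ in (6) with $\mathcal I(\gamma)\le S+\eta/4$, and let $\ell=\gamma_L$. Put $T=L/\varepsilon$, $\Gamma_t=\gamma_{\varepsilon t}$ and $Z=Z^\Gamma$.

*Step 1: the likelihood ratio.* Apply Itô's formula to $\psi_{\lambda,\Gamma_t}(X_t)$. The explicit time derivative is $O(\varepsilon)$, and $u_t=g_{\Gamma_t}(X_t)+O(\varepsilon)$. So (4) gives
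$$\lambda\log Z=M_T-\tfrac12\langle M\rangle_T-\mathcal I_\lambda(\gamma)/\varepsilon+O(1),$$
where $\mathrm dM=(\lambda u+\nabla\psi_{\lambda,\Gamma_t}(X_t))\cdot\mathrm dW+\lambda v\cdot\mathrm dV$ and the error is deterministically bounded. Consequently,
$$\mathbb EZ^\lambda=\exp\big(-\mathcal I_\lambda(\gamma)/\varepsilon+O(1)\big). \tag{9}$$

The smooth function $\lambda\mapsto\mathcal I_\lambda(\gamma)$ vanishes at $0$ and $1$ and is positive in between. Its derivative therefore vanishes at a maximiser $\lambda_*$. Let $\mathbb P^*$ have density proportional to $Z^{\lambda_*}$. By (9) and Markov's inequality, for small fixed $h>0$,
$$\mathbb P^*(|\varepsilon\log Z|>\eta/4)\le C\exp\big((-h\eta/4+Ch^2)/\varepsilon\big)\longrightarrow0 .$$
Off this event, $\min(1,Z)\ge e^{-\eta/(4\varepsilon)}Z^{\lambda_*}$. Thus, uniformly in $x_0$,
$$\mathbb E\min(1,Z)\ge2\bar\alpha,\qquad\text{where }\ \bar\alpha=c\,e^{-(S+\eta/2)/\varepsilon}.$$

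*Step 2: one window.* Let $\widetilde X$ be any function of $Y_{[0,T]}$ and of $\Pi X_T \bmod\Lambda$. Both arguments are unchanged by the shift, so (8) gives
$$2\,\mathbb P(\widetilde X\ne\Pi X_T)=\mathbb E\big[\mathbf 1\{\widetilde X\ne\Pi X_T\}+Z\,\mathbf 1\{\widetilde X\ne\Pi X_T+\ell\}\big]\ge2\bar\alpha. \tag{10}$$

*Step 3: many windows.* Let $n=\lfloor t/T\rfloor$. Let $\mathcal G$ be generated by $Y_{[0,t]}$ and the points $\xi_j=\Pi X_{jT}\bmod\Lambda$, $j\le n$. Given all the $\xi_j$, the increments of $(X,Y)$ over the windows $[jT,(j+1)T]$, $j<n$, and $[nT,t]$ are independent, by the Markov property and periodicity. Conditioning each window on its own observed increments preserves this independence.

Given $\mathcal G$, the displacement of $\Pi X$ over window $j<n$ lies in a fixed coset of $\Lambda$. Its conditional law depends only on $\xi_j$, $\xi_{j+1}$ and the observed increments in that window. Let $1-\alpha_j$ be its largest atom. Then $\alpha_j$ is $\mathcal F_{(j+1)T}$-measurable, and (10), applied to the conditional mode, gives $\mathbb E[\alpha_j\mid\mathcal F_{jT}]\ge\bar\alpha$.

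The conditional variance of this displacement is at least $r_\Lambda^2\alpha_j/4$. Conditional variances add, so
$$m_\varepsilon(t)\ge r_\Lambda^2\,n\bar\alpha/4 .$$
Since $n\ge\varepsilon t/(2L)$, the first claim follows.

For the second claim we use the Kolmogorov–Rogozin inequality [13]: a sum of independent discrete real variables with largest atoms $1-\alpha_j$ has no atom larger than $C(\sum\alpha_j)^{-1/2}$. It applies here after composing with a linear functional that is injective on $\Lambda$. A ball of radius $r$ contains boundedly many points of any coset. Conditioning also on the displacement over $[nT,t]$, we obtain
$$\mathbb P(|\widehat X_t-\Pi X_t|\le r\mid\mathcal G)\le C_r\Big(\sum\alpha_j\Big)^{-1/2}.$$
Finally, $\mathbb E\exp(-\sum\alpha_j)\le(1-\bar\alpha/2)^n$. Hence $\sum\alpha_j\ge n\bar\alpha/4$ outside an event of probability at most $e^{-n\bar\alpha/4}$, which proves the claim. ∎

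Lemma 3 with $\eta/2$ in place of $\eta$ gives Theorem 2(b). Its first bound, again with $\eta/2$, can be averaged with Lemma 2 using the weights $\eta/2$ and $1-\eta/2$. This gives the lower bound in Theorem 1.

## 4. State estimation with a known drift

### 4.1. Block-wise maximum a posteriori estimator

We use the scales
$$\delta=\frac1{\log(1/\varepsilon)},\qquad\tau=\frac\delta\varepsilon,\qquad t_j=j\tau,\qquad\Lambda_\varepsilon=\frac{\Lambda}{\lceil1/\varepsilon\rceil}.$$
With Section 5 in mind, we allow the estimator to use any measurable $\tilde f:\mathbb T\to\mathbb R^d$ with
$$\|\tilde f-f\|_\infty\le\delta^2. \tag{11}$$
For $y\in\Lambda_\varepsilon$, define the $\Lambda$-periodic function
$$l_j(y)=\int_{t_j}^{t_{j+1}}\tilde f(Y_s-Y_0+y)\cdot\mathrm dY_s-\frac12\int_{t_j}^{t_{j+1}}|\tilde f(Y_s-Y_0+y)|^2\,\mathrm ds .$$
Let $(\hat y_0,\dots,\hat y_n)\in\Lambda_\varepsilon^{n+1}$ maximise the score
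$$\sum_{j=0}^{n-1}\Big(l_j(y_j)-\frac{|y_{j+1}-y_j|^2}{2\varepsilon\delta}\Big). \tag{12}$$
A maximiser exists, because each $l_j$ takes finitely many values and the score is invariant under a common translation by $\Lambda$. Ties are broken by a fixed enumeration.

We estimate the displacement $\Pi(X_{t_n}-X_0)$ by
$$\Pi(Y_{t_n}-Y_0)+\hat y_n-\hat y_0 .$$
This uses only the increments of $Y$. Denote its error by $\zeta$.

**Proposition 1 (Retention of the cell).** *Let $\eta,r>0$. There is $c>0$ such that, for small $\varepsilon$, uniformly in $x_0$, in $\tilde f$ satisfying (11), and in $n\le e^{(S-\eta)/\varepsilon}$,*
$$\mathbb E\big[|\zeta|^2;\ |\zeta|>r\big]\le e^{-c/\varepsilon}.$$

The true offset is $\Pi(X_t-Y_t+Y_0)=\Pi(x_0-\varepsilon V_t)$. Let $y_j^*$ be a nearest point of $\Lambda_\varepsilon$ to its value at $t_j$. For $a,v\in\Lambda_\varepsilon$, put
$$G_j(a,v)=l_j(y_j^*+a)-\frac{|y_{j+1}^*-y_j^*+v|^2}{2\varepsilon\delta}.$$
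This variable is $\mathcal F_{t_{j+1}}$-measurable and $\Lambda$-periodic in $a$.

**Lemma 4 (One block).** *Let $a,v,a',v'\in\Lambda_\varepsilon$, with $h:=|a'|+|v'|\le1$. For small $\varepsilon$ and all $\lambda\in[0,1]$,*
$$\varepsilon\log\mathbb E\big[e^{\lambda(G_j(a,v)-G_j(a',v'))}\mid\mathcal F_{t_j}\big]\le-\frac{\lambda(1-\lambda)|v|^2}{2\delta}-\delta B_\lambda(a)+C\Big(\delta|v|+\delta^3+\frac{h(|v|+h)}\delta\Big),$$
*where $C$ depends only on $f$.*

*Proof.* All integrals are over $[t_j,t_{j+1}]$. Let
$$w_s=y_j^*-\Pi(x_0-\varepsilon V_s)=\varepsilon\Pi(V_s-V_{t_j})+O(\varepsilon).$$
Put $F_s=\tilde f(X_s+w_s+a)$, $F_s'=\tilde f(X_s+w_s+a')$ and $D=F-F'$. Insert (1) and the relation $y_{j+1}^*-y_j^*=-\varepsilon\Pi(V_{t_{j+1}}-V_{t_j})+O(\varepsilon)$. This gives
$$\begin{aligned}G_j(a,v)-G_j(a',v')={}&\int D\cdot\mathrm dW+\int\Big(\frac{v-v'}\delta+\varepsilon D\Big)\cdot\mathrm dV-\frac{|v|^2-|v'|^2}{2\varepsilon\delta}\\&-\frac12\int\big(|F-f(X)|^2-|F'-f(X)|^2\big)\mathrm ds+O\Big(\frac{|v|+1}\delta\Big).\end{aligned}$$

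Let $\psi=\psi_{\lambda,a}$, and set
$$M=\int(\lambda D+\nabla\psi(X))\cdot\mathrm dW+\lambda\int\Big(\frac{v-v'}\delta+\varepsilon D\Big)\cdot\mathrm dV .$$
By Itô's formula, $\int\nabla\psi(X)\cdot\mathrm dW=-\int\mathcal L\psi(X)\,\mathrm ds+O(1)$. The differences $F-f(X)-g_a(X)$ and $F'-f(X)$ are uniformly bounded, and they are $O(|w|+h+\delta^2)$. Hence (4) implies
$$\tfrac12|\lambda D+\nabla\psi|^2+\mathcal L\psi-\tfrac\lambda2\big(|F-f|^2-|F'-f|^2\big)=-B_\lambda(a)+O(|w|+h+\delta^2)$$
along the trajectory. The $V$-part of $\frac12\langle M\rangle$ equals $\lambda^2|v-v'|^2/(2\varepsilon\delta)+O(|v|+1)$. Altogether,
$$\begin{aligned}\lambda\big(G_j(a,v)-G_j(a',v')\big)\le{}&M-\tfrac12\langle M\rangle-\frac{\lambda(1-\lambda)|v|^2}{2\varepsilon\delta}-\tau B_\lambda(a)\\&+C\Big(\int|w|\,\mathrm ds+\tau(h+\delta^2)+\frac{h(|v|+h)}{\varepsilon\delta}+\frac{|v|+1}\delta\Big).\end{aligned}$$

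Change measure with the density $\exp(M-\frac12\langle M\rangle)$. On the block, $V-V_{t_j}$ becomes a Brownian motion $\widetilde V$ plus a drift bounded by $(|v|+h)/\delta+C\varepsilon$. Therefore
$$\int|w|\,\mathrm ds\le\tau(|v|+h+C\varepsilon)+\delta\sup|\widetilde V| .$$
The reflection principle bounds the expectation of $\exp(C\delta\sup|\widetilde V|)$ by $C\exp(C\delta^3/\varepsilon)$. The claim follows, since $\varepsilon\le\delta^4$ and $\delta h\le\delta^3+h^2/\delta$. ∎

*Proof of Proposition 1.* We may assume $r\le r_\Lambda$. Put $\gamma_j=\hat y_j-y_j^*$, so that $\zeta=\gamma_n-\gamma_0+O(\varepsilon)$.

*Step 1: decomposition into segments.* Let $\rho=\delta^{3/4}$. Call $a\in\Lambda_\varepsilon$ *good* if $\|a\|_\Lambda\le\rho$. For good $a$, let $a^\circ$ be $a$ minus the nearest point of $\Lambda$. For all other $a$, let $a^\circ=0$.

Cut the sequence $(\gamma_j)$ at its good entries. This produces *segments* $\omega=(\gamma_p,\dots,\gamma_q)$ with $p<q$, where consecutive segments share an end. No interior entry of a segment is good. Each end is good, except possibly an end with index $0$ or $n$. Every segment satisfies
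$$\sum_{j=p}^{q-1}\Big(G_j(\gamma_j,\gamma_{j+1}-\gamma_j)-G_j(\gamma_j^\circ,\gamma_{j+1}^\circ-\gamma_j^\circ)\Big)\ge0 . \tag{13}$$
To see this, replace the segment by $(\gamma_j^\circ)$. Translate the earlier entries, if any, by $\gamma_p^\circ-\gamma_p\in\Lambda$, and the later ones, if any, by $\gamma_q^\circ-\gamma_q\in\Lambda$. The terms of (12) outside the segment do not change, so (13) follows from optimality.

Define the jump of a segment by
$$z(\omega)=(\gamma_q-\gamma_q^\circ)-(\gamma_p-\gamma_p^\circ),$$
and call the segment *faulty* if $|z(\omega)|>r/4$. The jumps add up to $\gamma_n-\gamma_0$, up to an error of at most $2\rho$. If both ends are good, then $z(\omega)\in\Lambda$, so the jump vanishes unless the segment is faulty. At most two segments have an end that is not good. Thus, for small $\varepsilon$,
$$|\zeta|\le\Xi+3r/4,\qquad\text{where }\ \Xi=\sum_{\omega\text{ faulty}}|z(\omega)|. \tag{14}$$

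*Step 2: the probability of a given segment.* Now let $\omega$ be any deterministic sequence of the form described in Step 1, taken modulo common translations by $\Lambda$. Let $A_\omega\in\mathcal F_{t_q}$ be the event (13). Write $v_j=\gamma_{j+1}-\gamma_j$ and
$$\mathcal E=\sum_{j=p}^{q-1}\Big(\frac{|v_j|^2}\delta+\delta\|\gamma_j\|_\Lambda^2\Big).$$
Since interior entries are not good, $q-p\le1+\delta^{-5/2}\mathcal E$.

Apply Lemma 4 to each term of (13). The parameter $h$ is at most $3\rho$ for $j\in\{p,q-1\}$ and is zero otherwise. We have
$$\delta|v|\le\delta^{1/4}\Big(\frac{|v|^2}\delta+\delta^{5/2}\Big),\qquad\frac{\rho|v|}\delta\le\delta^{1/4}\Big(1+\frac{|v|^2}\delta\Big),\qquad\frac{\rho^2}\delta=\delta^{1/2}.$$
So the error terms in Lemma 4 sum to at most $C\delta^{1/4}(1+\mathcal E)$.

Identify $\omega$ with its linear interpolation at time step $\delta$. As $B_\lambda$ is uniformly Lipschitz, the bound just obtained for $\sum\delta|v_j|$ also gives
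$$\sum_{j=p}^{q-1}\Big(\frac{\lambda(1-\lambda)|v_j|^2}{2\delta}+\delta B_\lambda(\gamma_j)\Big)=\mathcal I_\lambda(\omega)+O\big(\delta^{1/4}(1+\mathcal E)\big).$$
Taking $\lambda=1/2$ and using (5), we find $1+\mathcal E\le C(1+\mathcal I(\omega))$ for small $\varepsilon$. In particular,
$$|\omega|:=\sum_{j=p}^{q-1}(1+|v_j|^2)\le C\delta^{-5/2}(1+\mathcal I(\omega))\le\varepsilon^{-1/2}\delta^{1/4}(1+\mathcal I(\omega)).$$

Now use Markov's inequality with the value of $\lambda$ that maximises $\mathcal I_\lambda(\omega)$, and condition successively on the blocks. With $\kappa=C\delta^{1/4}$, which tends to zero, we obtain
$$\mathbb P(A_\omega\mid\mathcal F_{t_p})\le\pi_\omega:=\exp\Big(-\frac{(1-\kappa)\mathcal I(\omega)-\kappa}\varepsilon-\frac{|\omega|}{\sqrt\varepsilon}\Big). \tag{15}$$

*Step 3: summation.* We have $|z(\omega)|\le2|\omega|$, and $\Lambda_\varepsilon$ has $O(\varepsilon^{-k})$ points in each period cell. Summing over all $\omega$ with a prescribed first index, or with a prescribed last index, gives
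$$\sum_\omega(1+|z(\omega)|^2)\,e^{-|\omega|/\sqrt\varepsilon}\le C\varepsilon^{-k}\sum_{i\ge1}\big(C\varepsilon^{-k}e^{-1/(2\sqrt\varepsilon)}\big)^i\le1 .$$

Suppose a faulty $\omega$ has two good ends. Join each end to its nearest lattice point by a straight piece of duration $\delta$. This adds $O(\delta^{1/2})$ to the action and produces a path between distinct lattice points. Hence $\mathcal I(\omega)\ge S-C\delta^{1/2}$.

Every other faulty $\omega$ has $p=0$ or $q=n$. Its ends are at least $r/4-2\rho\ge r/5$ apart, so $\mathcal I(\omega)\ge cr^2$ by (7). It follows that
$$\Sigma:=\sum_{\omega\text{ faulty}}(1+|z(\omega)|^2)\,\pi_\omega\le n\,e^{-(S-o(1))/\varepsilon}+2e^{-(cr^2-o(1))/\varepsilon}\le e^{-c'/\varepsilon}$$
for some $c'>0$ depending on $\eta$ and $r$.

Distinct segments of the maximiser occupy disjoint sets of blocks. For such pairs, (15) gives $\mathbb P(A_\omega\cap A_{\omega'})\le\pi_\omega\pi_{\omega'}$. Therefore $\mathbb E\,\Xi^2\le\Sigma+\Sigma^2$. By (14), $|\zeta|>r$ implies $|\zeta|\le4\Xi$, and the proposition follows. ∎

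### 4.2. Linearised Kalman–Bucy filter

Once the position is known roughly, we refine it by
$$\mathrm d\widehat X_t=\Pi\,\mathrm dY_t+\varepsilon K(\widehat X_t)\big(\mathrm dY_t-f(\widehat X_t)\,\mathrm dt\big),\qquad K=J^{-1/2}Df^{\mathrm T}. \tag{16}$$
For $k=d$, the total gain $I+\varepsilon K$ agrees up to $O(\varepsilon^2)$ with the generalised Kalman gain of [1], when $f$ is linearised and the state covariance is fixed at $\varepsilon J^{-1/2}$.

**Lemma 5 (Local accuracy).** *Let $\theta=\widehat X-\Pi X$. There is $r>0$ such that, for small $\varepsilon$, $|\theta_0|\le r$ and $\varepsilon^{-2}\le t\le2\varepsilon^{-2}$,*
$$\mathbb E|\theta_t|^2=\varepsilon\operatorname{tr}J^{-1/2}+O(\varepsilon^{3/2}).$$
*For arbitrary $\theta_0$ and $t\le2\varepsilon^{-2}$, the difference $\theta_t-\theta_0$ is $O(1/\varepsilon)$ in every $L^p$, $p<\infty$.*

*Proof.* With $K$ evaluated at $X+\theta$,
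$$\mathrm d\theta=-\varepsilon Kg_\theta(X)\,\mathrm dt+\varepsilon K\,\mathrm dW+\varepsilon(\Pi+\varepsilon K)\,\mathrm dV. \tag{17}$$
All coefficients are $O(\varepsilon)$, which proves the last claim.

We have $\mu[KDf]=J^{1/2}$ and $\mu[KK^{\mathrm T}]=I$. Following the usual averaging argument [14], let $\chi$ be a smooth matrix-valued solution of $\mathcal L\chi=KDf-J^{1/2}$ on $\mathbb T$, and put $\vartheta=(I+\varepsilon\chi(X))\theta$. Itô's formula gives
$$\mathrm d\vartheta=\varepsilon\big(-J^{1/2}\vartheta+O(|\vartheta|^2+\varepsilon)\big)\mathrm dt+\varepsilon\,\mathrm dN,$$
where the martingale $N$ has covariation rate $I+KK^{\mathrm T}(X)+O(|\vartheta|+|\vartheta|^2+\varepsilon)$.

Let $\sigma$ be the first time at which $|\vartheta|=4r$, and let $U=\exp(b|\vartheta|^2/\varepsilon)$. For sufficiently small constants $b,r>0$, the drift of $U$ before $\sigma$ is at most
$$(-c|\vartheta|^2+C\varepsilon)U\le-\varepsilon U+C'\varepsilon .$$
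Since $|\vartheta_0|\le2r$, optional stopping yields
$$\mathbb P(\sigma\le2\varepsilon^{-2})\le e^{-c/\varepsilon},\qquad\mathbb E[U_s;\ s<\sigma]\le e^{4br^2/\varepsilon-\varepsilon s}+C .$$
We may assume $4br^2\le1/2$. On $\{\sigma\le s\}$ we use the $L^p$ bound already proved. It follows that $\mathbb E|\vartheta_s|^p\le C_p\varepsilon^{p/2}$ for $\frac12\varepsilon^{-2}\le s\le2\varepsilon^{-2}$.

Work in an eigenbasis of $J^{1/2}$, with eigenvalues $\nu_i$. On the same interval, these moment bounds and (2) give
$$\frac{\mathrm d}{\mathrm ds}\mathbb E\vartheta_i^2=-2\varepsilon\nu_i\,\mathbb E\vartheta_i^2+2\varepsilon^2+O(\varepsilon^{5/2}).$$
Hence $\mathbb E\vartheta_i^2=\varepsilon/\nu_i+O(\varepsilon^{3/2})$ once $s\ge\varepsilon^{-2}$. Since $|\theta|=(1+O(\varepsilon))|\vartheta|$, the result follows. ∎

### 4.3. The upper bound in Theorem 1

Take $\tilde f=f$, take $r$ from Lemma 5, and put $T=\tau\lfloor e^{(S-\eta/2)/\varepsilon}\rfloor$.

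First let $\varepsilon^{-2}\le t\le T$. Use the estimator of Section 4.1 up to the last time $t_n\le t-\varepsilon^{-2}$. Then run (16) from the resulting position until time $t$. The Markov property, Proposition 1 and Lemma 5 give
$$m_\varepsilon(t)\le\varepsilon\operatorname{tr}J^{-1/2}+C\varepsilon^{3/2}+C\varepsilon^{-2}e^{-c/\varepsilon}.$$

Now let $t>T$. Apply the displacement estimator separately on each window $[iT,(i+1)T]$, and call the errors $\zeta_i$. By Proposition 1, $\mathbb E[|\zeta_i|^2\mid\mathcal F_{iT}]\le C$. Because the estimator uses only increments, $\mathbb E[\zeta_i\mid\mathcal F_{iT}]=\beta(X_{iT})$ for a uniformly bounded function $\beta$ on $\mathbb T$.

Subtract the constant $\mu[\beta]$ from each estimate. By (2), for $i<i'$,
$$\big|\mathbb E\big[(\zeta_i-\mu[\beta])\cdot(\zeta_{i'}-\mu[\beta])\big]\big|\le Ce^{-c(i'-i-1)T}.$$
The last incomplete window has mean-square error $O(1)$ if we use Proposition 1 on its complete blocks and the raw increment of $Y$ on the rest. Summing the estimates, we obtain
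$$m_\varepsilon(t)\le Ct/T\le te^{-(S-\eta)/\varepsilon}.$$
This completes the proof of Theorem 1. ∎

## 5. Combined state and drift estimation

Up to time $1/\varepsilon$ the observed path stays close to the signal. This is long enough to learn the drift to the accuracy (11).

*Proof of Theorem 2(a).* Divide $\mathbb T$ into $\lceil\delta^{-3}\rceil^k$ congruent parallelepipeds $A$ of diameter $O(\delta^3)$. On each of them set
$$\tilde f=\int_0^{1/\varepsilon}\mathbf 1_A(Y_s)\,\mathrm dY_s\Big/\int_0^{1/\varepsilon}\mathbf 1_A(Y_s)\,\mathrm ds,$$
with the value zero if the denominator vanishes. With probability tending to one, the following statements hold for all $A$:

1. $|Y_s-X_s|\le\varepsilon^{1/3}$ for all $s\le1/\varepsilon$.
2. Before time $1/\varepsilon$, the signal spends a time of at least $c\delta^{3k}/\varepsilon$ in the concentric copy of $A$ of half the size.
3. $\big|\int_0^{1/\varepsilon}\mathbf 1_A(Y_s)(\mathrm dW_s+\varepsilon\,\mathrm dV_s)\big|\le\varepsilon^{-2/3}$.

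The first follows from Doob's inequality. The other two follow from Chebyshev's inequality and a union bound, because the variances are $O(1/\varepsilon)$ by (2) and the Itô isometry. On this event,
$$\|\tilde f-f\|_\infty\le C(\delta^3+\varepsilon^{1/3}\delta^{-3k})\le\delta^2$$
for small $\varepsilon$.

For $t\le1/\varepsilon$, let $\widehat X_t=\Pi Y_t$. For larger $t$, apply Section 4.1 with this $\tilde f$ to the $n=\lfloor(t-1/\varepsilon)/\tau\rfloor$ blocks after time $1/\varepsilon$, and put
$$\widehat X_t=\Pi Y_t+\hat y_n-\hat y_0 .$$
The initial interval and the last incomplete block contribute an error of order $\sqrt\varepsilon$ in $L^2$. Since $n\le t$, Proposition 1, applied conditionally on $\mathcal F_{1/\varepsilon}$, controls the remaining error. ∎

## 6. Examples

### 6.1. Scalar and odd drifts

In two common cases, $S$ is a distance of the type introduced by Agmon [15].

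**Proposition 2 (Geometric form of the exponent).** *Suppose that $k=1$, or that $f(-x)=-f(x)$. Then*
$$S=\inf_\gamma\int\sqrt{B_{1/2}(\gamma_s)/2}\;|\dot\gamma_s|\,\mathrm ds,$$
*where the infimum is over Lipschitz paths from $0$ to $\Lambda\setminus\{0\}$.*

*Proof.* The lower bound is (7). For the upper bound, traverse a given curve at speed $\sqrt{8(B_{1/2}+h)}$, with $h>0$. Then $\mathcal I_{1/2}$ is at most the line integral of $\sqrt{(B_{1/2}+h)/2}$, and we may let $h\to0$. By concavity in $\lambda$, it remains to show that $\mathcal I_\lambda=\mathcal I_{1-\lambda}$.

If $f$ is odd, reflecting (3) gives $B_\lambda(\theta)=B_\lambda(-\theta)=B_{1-\lambda}(\theta)$. If $k=1$ and $\Lambda=p\mathbb Z$, it suffices to consider the segment $[0,p]$. Its parametrisation above satisfies $\gamma_{L-s}=p-\gamma_s$, and $B_\lambda(p-\theta)=B_{1-\lambda}(\theta)$. ∎

**Remark.** Suppose $f$ is the gradient of a periodic potential, and put $q=\frac12(|f|^2+\nabla\cdot f)$. Conjugating away the first-order term in (3) shows that $B_\lambda(\theta)$ is the ground state energy of
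$$-\tfrac12\Delta+(1-\lambda)q+\lambda q(\cdot+\theta).$$

### 6.2. Helical flows

Let $k=1$ and $d=2N+1$. Identify $\mathbb R^d$ with $\mathbb R\times\mathbb C^N$, and take
$$f(x)=(0,\ u_1e^{ix_1},\ \dots,\ u_Ne^{iNx_1}),\qquad u\in\mathbb R^N,\quad u_1\ne0 .$$
Then $\Lambda=2\pi\mathbb Z$ and $J=\sum n^2u_n^2$. The function $|g_\theta|^2=4\sum u_n^2\sin^2(n\theta/2)$ does not depend on $x$.

**Proposition 3 (Comparison with the Kalman gain).** *For these flows, $S=\frac14\int_0^{2\pi}|g_\theta|\,\mathrm d\theta$. The error of the filter (16) satisfies*
$$\lim_{t\to\infty}\frac{\mathbb E\theta_t^2}t=e^{-(S_K+o(1))/\varepsilon},\qquad S_K=\frac{\max_\theta|g_\theta|^2}{2\sqrt J}.$$
*Moreover,*
$$S_K\le\frac{2|u|^2}{\sqrt J}\le2|u|\le S,$$
*and $S_K=S$ if and only if $u_2=\dots=u_N=0$.*

*Proof.* The principal eigenfunction of (3) is constant, so $B_{1/2}=|g_\theta|^2/8$. Proposition 2 then gives $S$. Equation (17) becomes
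$$\mathrm d\theta=-\tfrac12\sigma^2\Phi'(\theta)\,\mathrm dt+\sigma\,\mathrm d\beta,\qquad\sigma^2=\varepsilon^2(2+\varepsilon^2),\qquad\Phi(\theta)=\frac{|g_\theta|^2}{\varepsilon(2+\varepsilon^2)\sqrt J},$$
for a scalar Brownian motion $\beta$. The Lifson–Jackson formula [14,16] states that $\mathbb E\theta_t^2/t$ converges to $\sigma^2/(\langle e^{\Phi}\rangle\langle e^{-\Phi}\rangle)$, where the brackets denote averages over a period. Laplace's method gives $S_K$.

The first two inequalities follow from $|g_\theta|\le2|u|$ and $J\ge|u|^2$. The latter is strict if a higher harmonic is present. Concavity of the square root gives
$$|g_\theta|\ge\frac2{|u|}\sum u_n^2|\sin(n\theta/2)|,$$
and integrating yields $S\ge2|u|$. For a single harmonic, $S=S_K=2|u_1|$. ∎

### 6.3. Discussion

For $N=1$, conditioning on the first component of $Y$ leaves the classical problem of tracking a Brownian phase in white noise, and (16) is the first-order phase-locked loop. Theorem 1 shows that no estimator improves on the exponent of this loop. A gain over the loop is reported in [8,9] for a mean-time-to-lose-lock criterion. For the growth of the mean-square error, there is no gain at the exponential level.

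The situation changes when the flow has several length scales. If $u_1=u_N=1$ with $N\ge2$, and the other amplitudes vanish, then
$$S\ge2\sqrt2,\qquad S_K\le\frac4{\sqrt{1+N^2}} .$$
So as $N$ grows, the Kalman-type filter becomes locally more accurate while its exponent tends to zero. The optimal exponent stays bounded below. This comparison concerns the linearised filter (16), and we have not analysed the finite-ensemble algorithm of [1].

## 7. Conclusions

In a periodic velocity field, noisy increments locate a particle with an error of order $R^{1/4}$ until the time $\exp((S+o(1))/\sqrt R)$. After that time, every estimator loses it. The exponent is given by (6), and for tracking in probability it is the same whether or not the field is known. The subexponential prefactor, partially observed increments, and the exponent attained by a finite ensemble remain open.

## Appendix A. The principal eigenvalue

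*Proof of Lemma 1.* By the Krein–Rutman theorem, the principal eigenvalue of (3) is algebraically simple and has a positive eigenfunction $\phi=e^\psi$. The implicit function theorem and elliptic regularity give smooth dependence on $(\lambda,\theta,x)$. Periodicity in $\theta$ is clear, and dividing the eigenvalue equation by $\phi$ gives (4). Translation by $-\theta$ transforms (3) into the operator with parameters $(1-\lambda,-\theta)$, which proves the symmetry.

The Girsanov and Feynman–Kac formulas give
$$-B_\lambda(\theta)=\lim_{t\to\infty}\frac1t\log\mathbb E\exp\Big(\lambda\int_0^tg_\theta(X)\cdot\mathrm dW-\frac\lambda2\int_0^t|g_\theta(X)|^2\,\mathrm ds\Big).$$
Hölder's inequality therefore yields concavity of $B_\lambda$ in $\lambda$.

Finally, integrate the eigenvalue equation against the invariant law $\mu'$ of $\mathcal L+\lambda g_\theta\cdot\nabla$. This gives
$$B_\lambda(\theta)=\tfrac12\lambda(1-\lambda)\,\frac{\mu'[|g_\theta|^2\phi]}{\mu'[\phi]} .$$
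By compactness of the parameter set, $\phi$ and the density of $\mu'$ are uniformly bounded above and away from zero. So $B_\lambda(\theta)$ is comparable to $\lambda(1-\lambda)\mu[|g_\theta|^2]$. Near the origin, $\mu[|g_\theta|^2]=\theta^{\mathrm T}J\theta+O(|\theta|^3)$. This function is also continuous, periodic and positive off $\Lambda$, which proves (5). ∎
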